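# Towers of exponentials for linesearch along gradient related directions in maximum entropy inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouzenoux, Moussaoui and Idier proved the convergence of descent algorithms that combine gradient related directions with a majorize-minimize (MM) linesearch. Their proof needs a Lipschitz gradient on the level set, which can fail for the Shannon entropy. We remove this assumption for a convex quadratic plus the entropy on the positive orthant of $\mathbb R^N$, and we determine the price. Consider data of size polynomial in $N$, exact arithmetic, and the worst sequence of directions within $60^\circ$ of steepest descent. With the exact linesearch, which is the limit of the MM linesearch, the number of iterations needed to bring the optimality gap below one is a tower of exponentials of height $N^2/2+O(N)$. Under the strong Wolfe conditions with fixed constants, the first being at most $1/6$, the height is $\Theta(\log N)$. With a bounded number of MM sub-iterations, $\exp(N^{O(1)})$ iterations suffice. For another barrier of their class, the exact linesearch along such directions can miss the minimizer altogether in dimension four.

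## 1. Introduction

Maximum entropy inversion estimates a positive object $x\in\mathbb R^N$ from noisy linear measurements $y$ by minimizing

$$\tfrac12\|Kx-y\|^2+\lambda\sum_{n=1}^N x_n\log x_n,\qquad \lambda>0. \tag{1}$$

The gradient of the entropy is unbounded near the boundary of the orthant, so the minimizer is positive. It can be sought by a descent algorithm

$$x_{k+1}=x_k+\alpha_kd_k. \tag{2}$$

For criteria with barrier terms, Chouzenoux, Moussaoui and Idier [1] compute $\alpha_k$ by minimizing $J$ successive log-quadratic majorants. They prove convergence for every $J$ and every sequence of uniformly gradient related directions [1, Theo. 2]. Their Assumption 2 requires the gradient to be Lipschitz on a neighborhood of the initial level set. Since the entropy stays finite at the boundary, this can fail for (1), and they leave the weakening of the assumption as an open issue [1, Sec. 4.2.2]. In their experiments, $J=1$ gives shorter running times than larger values of $J$ and than Wolfe linesearches.

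We examine how far their theorem extends to (1). Convergence holds without Assumption 2, even if $J$ varies or is infinite. However, no tower of exponentials of fixed height bounds the number of iterations uniformly in $J$. Table 1 summarizes the results.

| Linesearch | Worst-case number of iterations |
|---|---|
| MM with bounded $J$ | at most $\exp(N^{O(1)})$ |
| Strong Wolfe, fixed constants, $\sigma_1\le1/6$ | tower of height $\Theta(\log N)$ |
| Exact, or MM with unrestricted $J$ | tower of height $N^2/2+O(N)$ |

Table 1. Iterations needed to reach an optimality gap of one, for data of polynomial size and directions within $60^\circ$ of steepest descent. Corollary 1 gives the precise statement.

The lower bounds use a separable criterion and a uniform starting point. The directions are chosen adversarially within the class covered by [1, Theo. 2]. The bounds therefore limit what can be proved for that class, and they do not describe a particular method such as steepest descent.

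Section 2 presents the linesearch strategies and earlier work. Section 3 establishes convergence and the upper bounds. Section 4 gives the lower bounds and the example of non-convergence. The proofs are in the appendices.

## 2. Linesearch strategies for the entropic barrier

### 2.1. Formulation of the criterion

After division by $\lambda$, criterion (1) takes the form

$$F(x)=P(x)+\sum_{n=1}^N(x_n\log x_n-x_n), \tag{3}$$

where $P$ is a convex quadratic. This function is coercive on the closed orthant and has a unique minimizer $x^*>0$, with value $F^*$. We fix $x_0>0$ and write $\mathcal L_0=\{x\ge0\mid F(x)\le F(x_0)\}$ and $g_k=\nabla F(x_k)$. Norms are Euclidean. The algorithm stops if $g_k=0$.

**Assumption 1.** *There is $c\in(0,1]$ such that, for all $k$, $d_k\ne0$ and*

$$\cos\theta_k=\frac{-g_k^Td_k}{\|g_k\|\,\|d_k\|}\ge c. \tag{4}$$

The hypothesis of [1, Theo. 2] is $\nu_1\|g_k\|^2\le-g_k^Td_k$ and $\|d_k\|^2\le\nu_2\|g_k\|^2$. It implies (4). Conversely, (4) implies it once $d_k$ is rescaled to have the norm of $g_k$. Rescaling does not change the points accepted by the rules below.

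### 2.2. Determination of the stepsize

Let $f(\alpha)=F(x+\alpha d)$, with $\dot f(0)<0$, and let $\alpha_+\in(0,\infty]$ be the supremum of the feasible stepsizes.

The *MM linesearch* of [1] uses a symmetric matrix $A\succeq\nabla^2P$, which we take constant. Starting from $\alpha^0=0$, it defines $\alpha^{j+1}$ as the minimizer of a convex majorant $h_j$ that agrees with $f$ to first order at $\alpha^j$. On $[\alpha^j,\alpha_+)$, this majorant is determined by [1, Eq. (B.2)]

$$\ddot h_j(\alpha)=d^TAd+Z_1+Z_2\left(\frac{\alpha_+-\alpha^j}{\alpha_+-\alpha}\right)^2. \tag{5}$$

Here $Z_1$ and $Z_2$ are the sums of $d_n^2/(x_n+\alpha^jd_n)$ over $d_n>0$ and over $d_n<0$, respectively. The last term is absent if $\alpha_+=\infty$.

A term-by-term comparison gives $\ddot f\le\ddot h_j$ on $[\alpha^j,\alpha_+)$. By induction, $\dot f(\alpha^j)\le0$ and $(\alpha^j)$ is nondecreasing, so only the branch (5) is used. The sequence converges to the minimizer of $f$ [1, Lem. 2]. At iteration $k$, the stepsize is $\alpha^{J_k}$ with $J_k\ge1$. We write $J_k=\infty$ for the *exact linesearch*.

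The *strong Wolfe conditions*, with $\sigma_1,\sigma_2\in(0,1)$, accept any $\alpha\in(0,\alpha_+)$ such that

$$f(\alpha)\le f(0)+\sigma_1\alpha\dot f(0),\qquad|\dot f(\alpha)|\le\sigma_2|\dot f(0)|. \tag{6}$$

For the exact and Wolfe linesearches we set $A=\nabla^2P$.

### 2.3. Earlier results without a Lipschitz gradient

Zoutendijk's theorem [2, Theo. 3.2] requires a Lipschitz gradient. The stationarity theorem for gradient related directions [3, Sec. 1.2] only applies to limit points where the criterion is smooth. Neither excludes convergence to the boundary for (3).

Guarantees without a Lipschitz gradient exist for specific algorithms. They cover Bregman gradient methods [4] and, for (1), a Newton method applied to a dual formulation [5]. Li *et al.* [6] analyze gradient descent for convex functions whose Hessian is bounded in terms of the gradient. They use the fact that small gradient steps do not increase the gradient norm. Under (4), the gradient norm can increase by an enormous factor.

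Thompson [7] gave an example in which conjugate descent methods with exact linesearch converge to a point of infinite gradient. Further failures of linesearch methods appear in [8, 9, 10]. From such constructions we borrow the practice of prescribing the iterates first and checking the linesearch conditions afterwards. We know of no earlier tower-type bound for linesearch methods on (1).

## 3. Convergence analysis

We measure the size of the problem by a number $\Lambda\ge50$ that bounds

$$N,\quad\frac1c,\quad\|A\|,\quad F(x_0)-F^*,\quad\max_n\frac1{x_{0,n}},\quad\sup_{\mathcal L_0}\|x\|,\quad\sup_{\mathcal L_0}\|\nabla P(x)\|. \tag{7}$$

When (6) is used, $\Lambda$ also bounds $1/\sigma_1$ and $1/(1-\sigma_2)$. Iterated exponentials are denoted by $\mathrm E_0(t)=t$ and $\mathrm E_{h+1}(t)=\exp(\mathrm E_h(t))$.

### 3.1. Properties of a single step

For an iteration from $x$ to $x^+$, with gradients $g$ and $g^+$, put

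$$\Delta=x^+-x,\qquad s=\|\Delta\|,\qquad\Theta=F(x)-F(x^+).$$

Let $x_{[1]}\ge\dots\ge x_{[N]}$ be the sorted coordinates of $x$, and define

$$\phi(t)=t-t\log t,\qquad S_j(x)=\sum_{i>j}\phi(x_{[i]}),\qquad T_j(x)=\Big(\sum_{i\le j}\log^2x_{[i]}\Big)^{1/2}.$$

**Lemma 1.** *Under Assumption 1, each MM, exact or strong Wolfe step has the following properties.*

*(a) For an MM or exact step, $x_n^+\ge x_n\exp(-1-\Theta/x_n)$ for all $n$. For a strong Wolfe step, this holds with $2\Lambda^2$ in place of $\Theta$.*

*(b) If $\|g\|\ge8\Lambda^2$ and $\Theta<c\|g\|s/4$, then some coordinate satisfies*

$$\Delta_n\ge\frac{s}{4\Lambda^2},\qquad\log\frac{x_n^+}{x_n}\ge\frac{\|g\|}{2\Lambda^2}. \tag{8}$$

*(c) For $0\le j<N$, $\;S_j(x^+)-S_j(x)\ge\Theta-(\Lambda+T_j(x))s$.*

*Proof.* See Appendix A. □

By (b), when the gradient is large, a step with a poor decrease must lift a coordinate that was negligible compared with the step length. The next lemma shows that a few MM sub-iterations cannot do this.

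**Lemma 2.** *An MM step with at most $J$ sub-iterations satisfies*

$$\frac{x_n^+}{x_n}\le\Big(1+\frac{\|g\|s}{\Delta_n}\Big)^J\ \text{ if }\Delta_n>0,\qquad\frac{x_n^+}{x_n}\ge\Big(\frac{x_n}{5\Lambda}\Big)^J\ \text{ for all }n. \tag{9}$$

*Proof.* See Appendix A. □

### 3.2. Distance to the boundary and convergence

**Theorem 1.** *Let (2) be applied to (3) under Assumption 1. Define $B$ according to the linesearch.*

*(a) For the MM linesearch with $J_k\le J<\infty$,*
$$B=\exp\big(J^2\Lambda^7(84J/c)^r\big),\qquad r=1+\lfloor256c^{-2}\log N\rfloor.$$

*(b) For stepsizes satisfying (6),*
$$B=\mathrm E_{r+1}(\Lambda^{14}),\qquad r=1+\lfloor16(c\sigma_1)^{-2}\log N\rfloor.$$

*(c) For the MM linesearch with arbitrary $J_k\in\{1,2,\dots,\infty\}$,*
$$B=\mathrm E_{N(N+7)/2}(\Lambda).$$

*Then every coordinate of every iterate is at least $1/B$, and*

$$F(x_k)-F^*\le\Big(1-\frac1{\Lambda^6B}\Big)^k\big(F(x_0)-F^*\big). \tag{10}$$

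*In particular, $x_k\to x^*$ and $g_k\to0$.*

*Proof.* See Appendix B. □

**Remark 1.** For fixed $c$ and $J$, case (a) gives $B=\exp(\Lambda^{O(1)})$. One exponential is unavoidable in a lower bound on the coordinates, since $N=1$ and $P(x)=\gamma x$ give $x^*=e^{-\gamma}$.

## 4. Lower bounds

### 4.1. Objective function

Both lower bounds use

$$F(x)=\tfrac12(x_1-y)^2+\sum_{n=1}^N(x_n\log x_n-x_n),\qquad x_0=(1,\dots,1), \tag{11}$$

with a scalar $y=O(N^2)$. Up to a rescaling of $x$ and $F$, this is an instance of (1). For $c=1/2$ and fixed linesearch constants, one can take $\Lambda=O(N^4)$. The minimizer has $x_n^*=1$ for $n\ge2$, so all coordinates but one are initially optimal.

By convexity, a move from $x$ to $x^+\ne x$ is an exact linesearch step along $\Delta$ if and only if

$$(g^+)^T\Delta=0. \tag{12}$$

We call such a move an *exact step*.

**Lemma 3.** *Let $t_2,\dots,t_N\in(0,1]$ and $\xi\ge N$. Put*
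$$W=\sum_{n\ge2}(1-t_n)\log\frac1{t_n},\qquad y=1+\xi+\log(1+\xi)+\frac W\xi.$$
*Then the move from $x_0$ to $(1+\xi,t_2,\dots,t_N)$ is an exact step for (11) with $\cos\theta_0>1/2$. After it, the first component of the gradient is $-W/\xi$.*

*Proof.* The value of the first gradient component follows from the definition of $y$, and it gives (12). The vector $-g_0$ is a positive multiple of the first basis vector, so $\cos\theta_0\ge\xi/\sqrt{\xi^2+N}>1/2$. □

### 4.2. Exact linesearch

**Theorem 2.** *For every $N\ge6$, there are $y=O(N^2)$ and directions with $\cos\theta_k>1/2$ such that the exact linesearch, applied to (11), gives*

$$F(x_k)-F^*>\frac N4\qquad\text{for all }k\le\mathrm E_{(N-4)(N-5)/2}(80N).$$

*The same conclusion holds for the MM linesearch with any constant $J$ that is sufficiently large in terms of $N$.*

*Proof.* See Appendix C. □

The construction keeps $q$ coordinates in a queue of rapidly decreasing sizes. Each step lifts the smallest one, which dominates the gradient and so secures (4). It also pushes every other coordinate of the queue down by one exponential. The growth of an additional coordinate, the driver, pays for this and for a slow shrinking of the whole queue. When the queue has descended through about $q$ exponentials, its largest member becomes a new and much stronger driver. Summing over $q$ gives the height $N^2/2$.

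### 4.3. Wolfe linesearch

**Theorem 3.** *For every sufficiently large $N$, there are $y=O(N^2)$, directions with $\cos\theta_k>1/2$ and stepsizes for (11) such that, for all $k\le\mathrm E_{\lfloor\log_2N\rfloor-3}(N)$:*

- *the stepsize $\alpha_k$ satisfies (6) for every $\sigma_1\le1/6$ and every $\sigma_2$;*
- *$F(x_k)-F^*>N/4$.*

*Proof.* See Appendix D. □

The condition $\sigma_1\le1/6$ covers all the settings tested in [1]. The theorem concerns the Wolfe conditions themselves, and not a particular procedure for enforcing them.

Call the least $h$ with $\mathrm E_h(1)\ge t$ the *height* of $t$.

**Corollary 1.** *Take $c=1/2$. Consider the largest number of iterations needed to reach $F(x_k)-F^*\le1$, over all problems (3) with $\Lambda\le N^5$ and all directions satisfying (4). As $N\to\infty$, this number*

- *has height $N^2/2+O(N)$ for the exact linesearch, and for the MM linesearch when the worst case also ranges over $J$;*
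- *has height $\Theta(\log N)$ when the worst case also ranges over the stepsizes satisfying (6), with fixed $\sigma_1\le1/6$ and $\sigma_2\in(\sigma_1,1)$;*
- *is at most $\exp(N^{O(1)})$ for the MM linesearch with fixed $J$.*

*Proof.* By (10), $\lceil\Lambda^6B\log\Lambda\rceil$ iterations suffice. Theorems 2 and 3 give the lower bounds. □

### 4.4. Other barrier functions

The analysis in [1] covers scalar barriers satisfying

$$-\frac2u\ddot\psi(u)\le\dddot\psi(u)\le0,\qquad u>0. \tag{13}$$

Theorem 1(c) does not extend to this whole class, even as a qualitative statement.

**Theorem 4.** *There is a barrier $\psi$ satisfying (13) such that $F(x)=\sum_{n=1}^4\psi(x_n)$ is strictly convex and coercive, has a positive minimizer, and has the following property. For some $x_0>0$ and some directions with $\cos\theta_k>1/2$, the exact linesearch produces iterates that converge to a boundary point, with $\|g_k\|\to\infty$.*

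*Proof.* See Appendix E. □

## 5. Conclusion

For the maximum entropy criterion and directions satisfying (4), the Lipschitz assumption of [1] can be dropped. An iteration bound that is uniform in the number of MM sub-iterations must then be a tower of height $N^2/2+O(N)$. Bounding the number of sub-iterations reduces the cost to at most one exponential, a guarantee that the strong Wolfe conditions cannot provide.

This ordering agrees with the experiments of [1], but it does not explain them, since our examples use adversarial directions and numbers far below machine precision. We also do not show that the truncated Newton directions used there satisfy (4) near the boundary.

## Appendix A. Proof of Lemmas 1 and 2

### Appendix A.1. Proof of Lemma 1

Let $\delta(p,q)=p\log(p/q)-p+q\ge0$. Expanding $F$ at $x^+$ and at $x$ gives

$$\Theta+(g^+)^T\Delta=\tfrac12\Delta^T\nabla^2P\,\Delta+\sum_n\delta(x_n,x_n^+), \tag{A.1}$$

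$$-g^T\Delta=\Theta+\tfrac12\Delta^T\nabla^2P\,\Delta+\sum_n\delta(x_n^+,x_n). \tag{A.2}$$

(a) For an MM or exact step, $(g^+)^T\Delta\le0$. Then (A.1) gives $\delta(x_n,x_n^+)\le\Theta$, so $\log(x_n/x_n^+)\le1+\Theta/x_n$. Under (6), $(g^+)^T\Delta\le|g^T\Delta|\le\Theta/\sigma_1$, so the left side of (A.1) is at most $2\Lambda^2$.

(b) The quadratic term in (A.2) equals $\frac12(\nabla P(x^+)-\nabla P(x))^T\Delta\le\Lambda s$. If $\Delta_n\le0$, then $\delta(x_n^+,x_n)\le|\Delta_n|\le s$. Together these terms contribute at most $2\Lambda s\le c\|g\|s/4$.

If $\Delta_n>0$, then
$$\delta(x_n^+,x_n)\le\delta(x_n^+,x_n)+\delta(x_n,x_n^+)=\Delta_n\log(x_n^+/x_n).$$
Since $-g^T\Delta\ge c\|g\|s$ and $\Theta<c\|g\|s/4$, some $n$ with $\Delta_n>0$ satisfies

$$\Delta_n\log\frac{x_n^+}{x_n}\ge\frac{c\|g\|s}{2N}\ge\frac{\|g\|s}{2\Lambda^2}.$$

Now $\Delta_n\le s$. Moreover, $-\log x_n=\partial_nP(x)-g_n$, so $\log(x_n^+/x_n)\le\log\Lambda+\Lambda+\|g\|\le2\|g\|$. These two bounds give (8).

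(c) Since $F=P-\sum_n\phi(x_n)$,

$$S_j(x^+)-S_j(x)=\Theta+P(x^+)-P(x)-\sum_{i\le j}\big(\phi(x^+_{[i]})-\phi(x_{[i]})\big).$$

The function $\phi$ is concave with $\dot\phi(t)=-\log t$, and sorting does not increase Euclidean distances. Hence the last sum is at most $T_j(x)s$. Finally, $P(x^+)-P(x)\ge-\Lambda s$. □

### Appendix A.2. Proof of Lemma 2

Put $\beta_j=-\dot f(\alpha^j)\ge0$, $\tau_j=\alpha^{j+1}-\alpha^j$ and $\rho=\alpha_+-\alpha^j$. Integrating (5) up to the minimizer of $h_j$ gives

$$\beta_j=(d^TAd+Z_1)\tau_j+\frac{Z_2\tau_j}{1-\tau_j/\rho}.$$

Let $t$ and $t'$ be the values of coordinate $n$ before and after this sub-iteration. If $d_n>0$, then $\beta_j\ge d_n^2\tau_j/t$. If $d_n<0$, then $\rho\le t/|d_n|$, so $\beta_j\ge d_n^2\tau_j/t'$. In both cases,

$$\frac{\max(t,t')}{\min(t,t')}\le1+\frac{\beta_j}{|d_n|}. \tag{A.3}$$

The first bound in (9) follows from $\beta_j\le\beta_0\le\|g\|\,\|d\|$.

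The function $\dot h_j$ is convex, so it lies below its chord. Hence $f(\alpha^j)-f(\alpha^{j+1})\ge\beta_j\tau_j/2$, as in [1, Lem. 4]. Since $(\beta_j)$ is nonincreasing, summation gives $\beta_j\alpha^{j+1}\le2\Theta\le2\Lambda$.

Let $d_n<0$. If $t'>x_n/2$, then $t/t'\le2$. Otherwise $\alpha^{j+1}|d_n|\ge x_n/2$, and (A.3) gives $t/t'\le1+4\Lambda/x_n$. In either case $t/t'\le5\Lambda/x_n$. This proves the second bound in (9), which is trivial if $d_n\ge0$. □

## Appendix B. Proof of Theorem 1

### Appendix B.1. Preliminary result

**Lemma 4.** *Fix $j<N$, write $\mu(x)=x_{[j+1]}$, and let $0<\eta'\le\eta<1/\Lambda$ and $C\ge1$. Suppose that:*

- *a function $V$ satisfies $\mu\le V\le C\sqrt\mu$ wherever $\mu\le1$;*
- *no step from a point with $\mu\le\eta$ decreases $V$;*
- *no coordinate larger than $\eta$ falls below $\eta'$ in one step.*

*Then $\mu(x_k)\ge(\eta'/C)^2$ for all $k$.*

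*Proof.* We may assume $\mu(x_k)\le\eta$. Let $k',\dots,k$ be the longest run of indices ending at $k$ on which $\mu\le\eta$. Since $\mu(x_0)\ge1/\Lambda$, we have $k'\ge1$, and hence $\mu(x_{k'})\ge\eta'$. Therefore $C\sqrt{\mu(x_k)}\ge V(x_k)\ge V(x_{k'})\ge\eta'$. □

Since $t\le\phi(t)\le2\sqrt t$ on $(0,1]$, the first condition holds for $V=S_j$ with $C=2N$.

### Appendix B.2. Lower bound on the coordinates in case (c)

Let $0\le j<N$ and $M\ge\Lambda$. Assume that the $j$ largest coordinates of every iterate are at least $1/M$. We show that the next one is at least $1/\mathrm E_{N-j+3}(M)$. Starting from $j=0$ and $M=\Lambda$, this proves the claim, because $\sum_{j=0}^{N-1}(N-j+3)=N(N+7)/2$.

Define

$$w_j=4M^2,\qquad w_{i+1}=\exp(w_i^4)\quad(j\le i<N),\qquad V(x)=S_j(x)+\sum_{i>j}w_ix_{[i]}.$$

*A step with $\|g\|\ge w_N^3$ does not decrease $V$.* Let $p$ be the largest index in $\{j+1,\dots,N\}$ with $x_{[p]}\ge s/w_p$, and let $p=j$ if there is none. In both cases, the $p$ largest coordinates of $x$ are at least $s/w_p$. For $p=j$, this follows from $s\le2\Lambda$.

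We have $\Lambda+T_j(x)\le2M^2$. Each weighted term with $j<i\le p$ decreases by at most $w_ps$. Each weighted term with $i>p$ is initially less than $s$. Since $2M^2+Nw_p\le w_p^2$, Lemma 1(c) yields

$$V(x^+)-V(x)\ge\Theta-w_p^2s+w_{p+1}x^+_{[p+1]}, \tag{B.1}$$

where the last term is omitted if $p=N$. There is nothing more to prove if $\Theta\ge w_p^2s$.

Otherwise, $\Theta<w_N^2s\le c\|g\|s/4$, and Lemma 1(b) provides a coordinate $n$ with

$$x_n^+\ge\frac s{4\Lambda^2}\ge\frac s{w_p},\qquad\frac s{x_n}\ge\log\frac{x_n^+}{x_n}\ge\frac{w_N^3}{2\Lambda^2}>w_N.$$

This coordinate is not among the $p$ largest of $x$, so $p<N$. By Lemma 1(a), those $p$ coordinates remain at least $(s/w_p)e^{-1-w_p^3}$ after the step. Counting coordinate $n$ as well, we obtain

$$w_{p+1}x^+_{[p+1]}\ge\frac s{w_p}\exp(w_p^4-w_p^3-1)\ge w_p^2s.$$

The right side of (B.1) is therefore nonnegative.

*Application of Lemma 4.* Write $w=w_N$ and take

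$$\eta=e^{-2w^3},\qquad\eta'=\eta e^{-1-\Lambda/\eta},\qquad C=w^2\ge N(2+w).$$

If $\mu\le\eta$, then $\|g\|\ge2w^3-\Lambda\ge w^3$. The last condition of Lemma 4 follows from Lemma 1(a). Thus

$$\log\frac1{\mu(x_k)}\le4\log w+4w^3+2+2\Lambda e^{2w^3}\le\exp(w^5).$$

Finally, $w_{i+1}^5\le\exp(w_i^5)$, and $w_j^5=1024M^{10}\le e^M$ for $M\ge50$. Hence $w^5\le\mathrm E_{N-j+1}(M)$ and $1/\mu(x_k)\le\mathrm E_{N-j+3}(M)$.

### Appendix B.3. Lower bound on the coordinates in cases (a) and (b)

Put $(\sigma,\Gamma)=(c/4,\,J^2\Lambda^7)$ in case (a) and $(\sigma,\Gamma)=(c\sigma_1,\,\Lambda^7)$ in case (b). Then

$$\|g\|\ge\Gamma\quad\Longrightarrow\quad\Theta\ge\sigma\|g\|s. \tag{B.2}$$

In case (b), this follows from (4) and (6). If it failed in case (a), then (8), (9) and $\log(1+t)\le\sqrt t$ would give

$$\frac{\|g\|}{2\Lambda^2}\le J\log(1+4\Lambda^2\|g\|)\le2J\Lambda\sqrt{\|g\|}.$$

This means $\|g\|\le16J^2\Lambda^6<\Gamma$, a contradiction.

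We now control a fixed fraction of the remaining coordinates at a time. Assume that $\Lambda+T_{j_0}(x_k)\le U$ for all $k$, where $U\ge\Gamma$ and $j_0<N$. This is true for $j_0=0$ and $U=\Gamma$. Set

$$m=N-j_0,\qquad\omega=\frac{\sigma^2}{16},\qquad j=j_0+\lceil\omega m\rceil-1,\qquad L_*=\frac{4U}{\sigma\sqrt m}\ge4\Lambda^6.$$

Consider an iterate with $L=\log(1/x_{[j+1]})\ge L_*$. Since $j-j_0<\omega m$ and $N-j\ge15m/16$,

$$\Lambda+T_j(x)\le U+\sqrt{\omega m}\,L\le\frac\sigma2\sqrt m\,L,$$

$$\|g\|\ge\sqrt{15m/16}\,L-\Lambda\ge\frac12\sqrt m\,L\ge\Gamma.$$

By (B.2) and Lemma 1(c), the next step does not decrease $S_j$. We apply Lemma 4 with $V=S_j$, $C=2N$ and $\eta=e^{-L_*}$.

In case (a), Lemma 2 allows $\eta'=\eta(\eta/(5\Lambda))^J$. Then $\log(1/\mu(x_k))\le5JL_*$, so

$$\Lambda+T_{j+1}(x_k)\le U+5J\sqrt m\,L_*\le(84J/c)\,U.$$

In case (b), Lemma 1(a) allows $\eta'=\eta\exp(-1-2\Lambda^2/\eta)$. Then $\log(1/\mu(x_k))\le5\Lambda^2e^{L_*}$. Since $L_*\le4\Lambda^2U$ and $U\ge\Lambda^7$,

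$$\Lambda+T_{j+1}(x_k)\le U+5\Lambda^3e^{4\Lambda^2U}\le\exp(U^2/2).$$

We repeat the argument with $j_0$ replaced by $j+1$. Each round multiplies $m$ by at most $1-\omega$, so $m=0$ after at most $r=1+\lfloor\omega^{-1}\log N\rfloor$ rounds. At the end, $U\le\Gamma(84J/c)^r$ in case (a), and $U^2\le\mathrm E_r(\Lambda^{14})$ in case (b). All coordinates are at least $e^{-U}\ge1/B$.

### Appendix B.4. Rate of convergence

Normalize $\|d\|=1$ and put $\beta=-g^Td\ge c\|g\|$. Since all coordinates of $x$ are at least $1/B$, we have $\alpha_+\ge1/B$ and $Z_1+Z_2\le B$. Hence $\ddot f\le\ddot h_0\le8B$ on $[0,1/(2B)]$. Let $\hat\alpha=\min(\beta,4)/(8B)$.

An MM or exact step gives $\Theta\ge h_0(0)-h_0(\hat\alpha)\ge\beta\hat\alpha/2$. Under (6), the second inequality forces $\alpha\ge(1-\sigma_2)\hat\alpha$, and the first gives $\Theta\ge\sigma_1(1-\sigma_2)\beta\hat\alpha$. In all cases,

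$$\Theta\ge\frac{\beta\min(\beta,4)}{16\Lambda^2B}.$$

The function $F$ is strongly convex on $\mathcal L_0$ with modulus $1/\Lambda$, and $\|x-x^*\|\le2\Lambda$. Thus $F(x)-F^*\le\min(\Lambda\|g\|^2/2,\,2\Lambda\|g\|)$, which gives $\beta\min(\beta,4)\ge2(F(x)-F^*)/\Lambda^3$. Therefore $\Theta\ge(F(x)-F^*)/(8\Lambda^5B)$, and (10) follows. Strong convexity then gives $x_k\to x^*$, and hence $g_k\to0$. □

## Appendix C. Proof of Theorem 2

### Appendix C.1. Configurations

Let $R=20N$ and $L(t)=\log(1/t)$. For $n\ge2$, the $n$th component of the gradient of (11) is $-L(x_n)$.

A *configuration* divides the coordinates into $q\ge3$ *working* coordinates $z_1>\dots>z_q$, one *driver* $v$, and *idle* coordinates, which include $x_1$. Write

$$m=\sum_iz_i,\qquad\ell=L(m),\qquad\kappa_i=m/z_i.$$

We use the conditions

$$v\ge m,\qquad|g_n|\le\ell\ \text{ for every idle coordinate }n, \tag{C.1}$$

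$$\kappa_{i+1}\ge2R\kappa_i\ \ (i<q),\qquad L(z_q)\ge R\,L(z_{q-1}), \tag{C.2}$$

$$\kappa_{q-1}\ge\ell. \tag{C.3}$$

Condition (C.2) implies $1\le\kappa_1\le2$. For $a\ge4R$, the configuration is *ready for $(q,a)$* if (C.1)–(C.3) hold, $Ra\le\ell\le2Ra$, and $v\le e^{-Ra}$.

### Appendix C.2. One step

**Lemma 5.** *Assume (C.1)–(C.3), $a\ge4R$, $\ell\ge Ra$ and $L(v+m)\ge Na$. There is an exact step with $\cos\theta>1/2$ that fixes the idle coordinates, increases $v$ by at most $m$, and preserves (C.1) and (C.2). After the working coordinates are sorted again,*

$$\ell^+=\ell+a/\ell,\qquad\kappa^+_{i+1}=e^{a\kappa_i}\quad(1\le i<q). \tag{C.4}$$

*Proof.* Put $m^+=me^{-a/\ell}$ and move each $z_i$ to $z_i'$, where

$$z_i'=m^+e^{-a\kappa_i}\quad(i<q),\qquad z_q'=m^+-\sum_{i<q}z_i'.$$

Then $z_i'\le z_i/2$ for $i<q$. Moreover, $z_q'\ge me^{-1/R}(1-Ne^{-a})\ge0.99m$ and $z_q\le0.01m$.

*Exactness.* The contribution of the working coordinates to $(g^+)^T\Delta$ is

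$$W=\ell^+(m-m^+)+\sum_{i<q}a\kappa_i(z_i-z_i')-\big(L(z_q')-\ell^+\big)(z_q'-z_q).$$

The first term lies in $[0,2am]$. Each term of the sum lies in $[am/2,am]$. The subtracted term lies in $[0,m]$. Thus $0<W\le(q+1)am\le Nam$.

The continuous function $t\mapsto tL(v+t)$ vanishes at $0$ and is at least $Nam$ at $m$. It therefore equals $W$ at some $t\in(0,m]$. Increasing the driver by this $t$ gives (12).

*Angle.* By (12), $-g^T\Delta=(g^+-g)^T\Delta$, and every term of this scalar product is nonnegative. We have $L(z_q')\le2\ell\le2L(z_q)/R$. Keeping only the term of $z_q$ gives

$$-g^T\Delta\ge0.98^2\,L(z_q)\,m.$$

By (C.1) and (C.2), all other gradient components are at most $L(z_q)/R$ in absolute value, so $\|g\|\le1.01L(z_q)$. Also $\|\Delta\|\le\sqrt3\,m$. Hence $\cos\theta\ge0.98^2/(1.01\sqrt3)>1/2$.

*New configuration.* The sorted working coordinates are $z_q',z_1',\dots,z_{q-1}'$, which gives (C.4). Condition (C.1) persists because $v$ and $\ell$ increase. Consecutive ratios are at least $e^a/2\ge2R$. Finally, by (C.2), (C.3) and $a\ge4R$,

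$$R(\ell^++a\kappa_{q-2})\le2R\ell+\tfrac12a\kappa_{q-1}\le a\kappa_{q-1}\le\ell^++a\kappa_{q-1}.$$

This is the second part of (C.2) for the new configuration. □

### Appendix C.3. One phase

**Lemma 6.** *Let $q\ge4$ and $a'=\mathrm E_{q-3}(a)$. From a configuration ready for $(q,a)$, a sequence of at least $a'$ exact steps with $\cos\theta>1/2$ leads to one that is ready for $(q-1,a')$. The idle coordinates do not move during these steps, and the others stay below $e^{-Ra/2}$.*

*Proof.* Apply Lemma 5 until $\ell\ge Ra'$. By (C.4), this takes finitely many steps, and each increases $\ell$ by at most one. Their number is therefore at least $Ra'-2Ra\ge a'\ge N$. Two hypotheses of Lemma 5 must be checked along the way.

First, for $t\ge Ra$, at most $1+(t+1)/a\le t$ steps start with $\ell\in[t,t+1)$. The sum of the masses $m$ over the phase is thus at most $\sum_{t\in Ra+\mathbb N}te^{-t}\le4Ra\,e^{-Ra}$. It follows that $v+m\le e^{-Ra/2}\le e^{-Na}$ throughout.

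Second, consider (C.3) after $t\ge1$ steps. If $t\le N$, then $\kappa_{q-1}\ge\kappa_2\ge e^a\ge2Ra+N\ge\ell$. By induction on $i$, (C.4) also gives $\kappa_i\ge\mathrm E_{i-1}(a)$ whenever $i\ge2$ and $t\ge i-1$. Thus, for $t\ge q-2$,

$$\kappa_{q-1}\ge\mathrm E_{q-2}(a)=e^{a'}\ge Ra'+1\ge\ell. \tag{C.5}$$

At the end of the phase, declare $v$ idle, take $z_1$ as the new driver, and keep $z_2,\dots,z_q$ as working coordinates. Their mass $m'$ satisfies $z_2\le m'\le z_1\le e^{-Ra'}$. Since $\kappa_2\le e^{2a}$ by (C.4),

$$Ra'\le L(m')\le\ell+2a\le2Ra'.$$

Conditions (C.1) and (C.2) are inherited. By (C.5), $m'/z_{q-1}\ge\kappa_{q-1}/\kappa_2\ge e^{a'-2a}\ge2Ra'$, which gives (C.3). □

### Appendix C.4. The whole sequence

Put $q=N-2$, $a=4R$ and $b=Ra$. Apply Lemma 3 with $\xi=4R$ and the $N-1$ targets

$$v=e^{-b},\qquad z_i=e^{-b-ia}\quad(i<q),\qquad z_q=e^{-2Rb}.$$

In that lemma $W\le4Rb$. Hence $y=O(N^2)$, and the first gradient component is at most $b$ in absolute value. We also have $b\le\ell\le2b$ and $L(z_{q-1})\le2b$, and consecutive ratios are at least $e^a\ge2b$. The configuration is therefore ready for $(N-2,80N)$.

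Apply Lemma 6 for $q=N-2,\dots,4$. Since $\sum_{q=4}^{N-2}(q-3)=(N-4)(N-5)/2$, the last phase alone contains at least $\mathrm E_{(N-4)(N-5)/2}(80N)$ steps. Throughout the phases, each of the last $N-1$ coordinates is below $e^{-b/2}$ and contributes more than $1/2$ to $F-F^*$. The sequence can be continued by steepest descent. This proves the first assertion.

For fixed $d$, the stepsize $\alpha^J$ is continuous in $x$ on the open set where $d$ is a descent direction. As $J\to\infty$, it increases to the exact stepsize, which is also continuous. By Dini's theorem, the convergence is locally uniform. With the same directions, the MM iterates thus converge to the finite sequence constructed above. The inequalities on the angles and on the gaps are strict, so they persist for large $J$. □

## Appendix D. Proof of Theorem 3

We keep the notation $L(t)=\log(1/t)$. Let $r=\lfloor\log_2(N-1)\rfloor$. Apply Lemma 3 with $\xi=N^2$, sending $2^r$ coordinates to $e^{-N}$ and leaving the others at $1$. Then $W\le N^2$, so the first gradient component becomes at most $1$ in absolute value. By (A.1), $\Theta\ge\xi^2/2$, whereas $-g_0^T\Delta=(y-1)\xi\le2\xi^2$. The first step thus satisfies (6).

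The later steps are built from *exchanges*. Take two coordinates with values $q\le p$, and a target $p'\in[4p,1/e]$. Raise $q$ to $p'$, and lower $p$ to the value $q'\in(0,p)$ defined by

$$L(q')(p-q')=L(p')(p'-q). \tag{D.1}$$

The left side decreases from $+\infty$ to $0$, so $q'$ exists and is unique. By (12), the exchange is an exact step. For small $p$, the right side is at least $3pL(4p)\ge2pL(p)$, so $q'\le p^2$. For the exchange,

$$-g^T\Delta=L(q)(p'-q)-L(p)(p-q'),\qquad\Theta=\phi(p')+\phi(q')-\phi(p)-\phi(q).$$

Together with (D.1), these formulas give the following asymptotics as $L=L(p)\to\infty$. The angle is computed within the pair.

| Type | Initial state | $p'$ | $L(q')\sim$ | $\cos\theta\to$ | $\Theta/(-g^T\Delta)\to$ |
|---|---|---|---|---|---|
| I | $q=p$ | $\sqrt p$ | $\frac L2e^{L/2}$ | $1/\sqrt2$ | $1/2$ |
| II | $q=p$ | $5p$ | $4L$ | $3/\sqrt{34}$ | $1$ |
| III | $L(q)\sim4L$ | $4p$ | $4L$ | $15/17$ | $1/5$ |

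All limiting cosines exceed $1/2$, and all limiting ratios exceed $1/6$. After an exchange of type II or III, (D.1) gives $L(q')/L(p')=4+O(p)$ with an absolute constant. Exchanges of type III can therefore be chained without accumulation of errors.

Call the $2^r$ small coordinates active. Pair them, perform an exchange of type I on all pairs at once, and keep only the lowered coordinates active. Acting on several identical pairs changes neither the cosine nor the ratio. After $i\le r-1$ such steps, $2^{r-i}$ active coordinates have a common value $e^{-L_i}$, where $L_0=N$ and $L_{i+1}\ge2e^{L_i/2}$. Hence $L_i\ge2\mathrm E_i(N/2)$.

On the last two active coordinates, perform one exchange of type II. Then perform exchanges of type III as long as $L(p)\ge L_{r-1}/2$. Each lowers $L(p)$ by $\log4$. For large $N$, their number is at least

$$L_{r-1}/4\ge\mathrm E_{r-2}(N)\ge\mathrm E_{\lfloor\log_2N\rfloor-3}(N).$$

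After $i$ steps of type I, the inactive part of the gradient has norm at most $1$ if $i=0$, and at most $\sqrt N\,L_{i-1}$ if $i\ge1$. This is $o(L_i)$ as $N\to\infty$, uniformly in $i$. The limits in the table thus hold in $\mathbb R^N$, uniformly over all exchanges. For large $N$, every step has $\cos\theta>1/2$ and satisfies the first inequality of (6) with $\sigma_1=1/6$. The second holds because the steps are exact.

Finally, $2^r\ge N/2$ coordinates stay at most $e^{-N/2}$, and each contributes more than $1/2$ to $F-F^*$. □

## Appendix E. Proof of Theorem 4

Let $G(u)=\log\log(1/u)$. Define $\psi(u)=-\int_0^uG$ on $[0,e^{-2}]$, and extend it to a $C^3$ function on $(0,\infty)$ by $\ddot\psi(u)=\frac e2u^{-1/2}$ for $u\ge e^{-2}$. The ratio $u\dddot\psi/\ddot\psi$ equals $-1+1/\log(1/u)$ on the first interval and $-1/2$ on the second, so (13) holds. Since $\dot\psi$ increases from $-\infty$ to $+\infty$, $F$ is strictly convex and coercive, with a positive minimizer.

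Fix a small $v_0$ with $G(2v_0)\ge3$. For a small $m_0$, define $m_{k+1}=m_k(1-1/G(m_k))$. This sequence decreases to zero, and

$$\sum_km_k=\sum_kG(m_k)(m_k-m_{k+1})\le\int_0^{m_0}G\le v_0.$$

Let $\zeta(m)=\exp(-e^{1/m})$, so that $G(\zeta(m))=1/m$. At iteration $k$, one coordinate is a driver $v_k$. The other three have the values $m$, $m^2$ and $\zeta(m)$, where $m=m_k$. With $m'=m_{k+1}$, move them by

$$m\mapsto m'^2,\qquad m^2\mapsto\zeta(m'),\qquad\zeta(m)\mapsto m'.$$

Since $G(m'^2)=G(m')+\log2$, their contribution to $(g^+)^T\Delta$ is

$$W=G(m'^2)(m-m'^2)+\frac{m^2-\zeta(m')}{m'}-G(m')(m'-\zeta(m))=(2+\log2+o(1))\,m$$

as $m\to0$. Thus $0<W<3m$ at every iteration if $m_0$ is small. Inductively, $v_k+m\le2v_0$, so $tG(v_k+t)=W$ has a solution $t\in(0,m]$. Setting $v_{k+1}=v_k+t$ makes the step exact.

As in Lemma 5,
$$-g^T\Delta=(g^+-g)^T\Delta\ge\big(1/m-G(m')\big)\big(m'-\zeta(m)\big)=1-o(1).$$
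Moreover, $\|g\|=(1+o(1))/m$ and $\|\Delta\|\le(\sqrt3+o(1))m$. Hence $\cos\theta_k>1/2$ for all $k$ if $m_0$ is small enough. The driver converges, the other three coordinates tend to zero, and $\|g_k\|\to\infty$. □
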